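\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode,hyperref}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{infthm}[lem]{Informal Theorem}
\newtheorem{fact}[lem]{Fact}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\risk}{\mathsf{Risk}}

\title{Optimal Private Selection from Gaussian Queries, and the Universality of Brownian Motion for Pure Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that every $\epsilon$-differentially private algorithm, on any output space, can be run by adding Gaussian noise to adaptively chosen low-sensitivity queries. With a total concentrated-privacy budget of $O(\epsilon^2)$, the simulation returns an exact sample with probability at least $7/8$ and otherwise reports failure. It is a Brownian motion with a data-dependent drift, run for a bounded time. As a consequence, Gaussian queries with budget $\rho$ select among $N$ candidates with expected excess loss $O(\log N/\sqrt\rho)$. This matches the exponential mechanism and settles a problem of Steinke, for which Leeman and Manurangsi had come within a factor $(\log\log N)^{O(1)}$. We also find the limits of such simulations in the high-privacy regime: i) with failure probability $\gamma$, the optimal loss for Gaussian queries is $\Theta(\log N\sqrt{\log(1/\gamma)/\rho})$, and ii) for Laplace queries, the optimal expected loss is $\Theta(\log N\log\log N/\epsilon)$.
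\end{abstract}

\section{Introduction}\label{sec:intro}

\emph{Noise addition}~\cite{DMNS06} and the \emph{exponential mechanism}~\cite{MT07} are the two basic primitives of differential privacy (DP). The first estimates a number and the second makes a choice. In the \emph{selection} problem there are $N$ candidates, and candidate $i$ has a loss $\ell(i;D)$ that changes by at most one when a record of the data set $D$ is replaced. The goal is to find a candidate with small excess loss
\[
\risk(i)=\ell(i;D)-\min_{i'}\ell(i';D).
\]
The exponential mechanism samples $i$ with probability proportional to $\exp(-\epsilon\ell(i;D)/2)$. It is $\epsilon$-DP and has expected excess loss $O(\log N/\epsilon)$.

Steinke~\cite{Ste25} asked whether the first primitive can replace the second. Suppose that an algorithm sees the data only through sensitivity-one queries answered with Gaussian noise, and is charged for every answer by composition, up to a budget $\rho\approx\epsilon^2$ (Figure~\ref{fig:model}). Can it achieve expected excess loss $O(\log N/\sqrt\rho)$? Steinke obtained $O(\log^{3/2}N/\sqrt\rho)$. The best bound we know of is $\log N\,(\log\log N)^{O(1)}/\sqrt\rho$, due to Leeman and Manurangsi~\cite{LM25}.

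We take our aim from Ganesh, Thakurta and Upadhyay~\cite{GTU22}, who generate the exponential mechanism itself by a diffusion whose drift has low sensitivity, and pay for the whole path. Their diffusion relies on strong convexity to converge. We construct one that needs no assumption on the loss, with the following implications.

\begin{enumerate}
\item Gaussian queries simulate every $\epsilon$-DP algorithm with budget $O(\epsilon^2)$ and constant success probability. There is no dependence on the number of outputs or the size of the data set. In this sense Brownian motion is universal for pure DP.
\item Steinke's question has a positive answer. The algorithm runs in time nearly linear in $N$.
\item The same method gives tight bounds on the tail of the excess loss, and tight bounds for Laplace noise. In both cases noise addition is provably weaker than the exponential mechanism.
\end{enumerate}

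\begin{figure}[t]
\fbox{\begin{minipage}{0.96\textwidth}
\textbf{Query protocols.} A protocol has internal randomness independent of $D$. At step $k=1,2,\dots$ it uses this randomness and the earlier answers to choose a query $q_k:\calX^n\to\R$ of sensitivity at most one and a scale $\sigma_k>0$. It receives
\[
q_k(D)+\sigma_k\xi_k .
\]
Its output is a function of its randomness and the answers. In a \emph{Gaussian protocol with budget $\rho$}, the $\xi_k$ are independent standard normals and $\sum_k 1/(2\sigma_k^2)\le\rho$ on every run. In a \emph{Laplace protocol with budget $\epsilon$}, they are independent with density $e^{-|x|}/2$ and $\sum_k1/\sigma_k\le\epsilon$ on every run.

\medskip
\textbf{Diffusion form.} A Gaussian protocol can be read off the path of
\begin{equation}\label{eq:sde}
dX_t=q_t(D)\,dt+dW_t,\qquad 0\le t\le2\rho,
\end{equation}
where $W_t$ is a Brownian motion and the drift is held at $q_k(D)$ for $1/\sigma_k^2$ units of time. The $k$th answer is $\sigma_k^2$ times the increment over that interval. Infinitely many steps may fit in the available time.
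\end{minipage}}
\caption{Noise-addition protocols}\label{fig:model}
\end{figure}

\subsection{Related Work}

\paragraph{Selection by noise addition} Steinke's algorithm~\cite{Ste25} descends a binary tree and at each node compares the smallest losses in the two subtrees. Leeman and Manurangsi~\cite{LM25} use random subsampling to produce instances in which the best candidate leads by a large gap, and combine the tree with a recursion. We use both comparisons of extrema and gaps created by subsampling. Report-noisy-max does not answer the question, because its analysis requires the $N$ noisy values to stay hidden.

\paragraph{Diffusions and the exponential mechanism} In~\cite{GTU22}, the privacy of a Gibbs distribution with a strongly convex loss is deduced from a composition bound for the path of Langevin diffusion and a bound on its mixing time. The same paper introduces an \emph{iterated exponential mechanism}, which shrinks the feasible set over a doubly logarithmic number of stages whose budgets form a geometric series. Our sampler also pays for its whole path, and resembles the iterated mechanism in its shrinking sets and geometric budgets, with random thinning in place of strong convexity.

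\paragraph{Poisson representations} Sampling by maximizing over a Poisson process extends the Gumbel-max trick, and was developed in~\cite{MTM14,LE18}. Liu, Chen, \"Ozg\"ur and Li~\cite{LCOL24} use it to compress locally private mechanisms. They exploit the fact that \emph{any} point chosen using only the rescaled arrival times is an exact sample, and our exactness proof rests on the same fact. Identifying a shared sample from hash bits is familiar from message compression~\cite{BR11}. In those settings the party that chooses the point knows the input. Here the point has to be found through noisy queries.

\paragraph{Universal mechanisms} Every $\epsilon$-DP algorithm is an instance of the exponential mechanism~\cite{MT07}. On a fixed pair of neighboring data sets it is also a post-processing of randomized response~\cite{KOV15}, but the post-processing depends on the pair. Our simulation is a single protocol that works for all data sets.

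\subsection{Our Contributions}

Our main result is a sampler for an arbitrary pure-DP mechanism.

\begin{infthm}[Corresponds to Theorems~\ref{thm:exact} and~\ref{thm:finite}]\label{inf:main}
Let $\calM$ be $\epsilon$-DP and $\delta\in(0,1/2)$.
\begin{enumerate}
\item[(i)] A Gaussian protocol with budget $O(\epsilon^2\log(1/\delta))$ outputs $\bot$ with a probability that is at most $\delta$ and does not depend on $D$. Otherwise its output has exactly the law $\calM(D)$.
\item[(ii)] With the same budget, finitely many queries suffice for total variation distance (TVD) $\delta$. If $\calM$ has $N$ possible outputs, their number is $O(\log(1/\delta)\log(N/\delta))$.
\end{enumerate}
\end{infthm}

\paragraph{A search that speeds up (Section~\ref{sec:search})} Give each outcome a score equal to its log-probability plus data-independent Gumbel noise. The outcome with the highest score is an exact sample. It typically leads by only a constant, but only about $e^g$ rivals lie within $g$ of it. Suppose that we have learned $m$ random hash bits of the leader. They eliminate all but an $e^{-\Omega(m)}$ fraction of its rivals, so its lead over the remaining ones is $\Omega(m)$. We can therefore read $2m$ more bits through noise of scale $\Omega(m)$. With Gaussian noise this costs $O(1/m)$, which is summable as $m$ doubles. So the diffusion~\eqref{eq:sde} learns infinitely many bits in bounded time. With Laplace noise each doubling costs a constant.

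\paragraph{Limits of simulation (Appendix~\ref{sec:lb})} The factor $\log(1/\delta)$ in Informal Theorem~\ref{inf:main} cannot be improved in general, even with vector-valued queries of bounded $\ell_2$-sensitivity. All our lower bounds come from one distribution over data sets, under which every low-sensitivity query concentrates at a scale $\log N$ times smaller than the advantage of the best candidate over a typical one.

\subsection{Applications of the Sampler}

\paragraph{Optimal selection (Section~\ref{sec:selection})} Table~\ref{tb:results} summarizes the bounds.

\begin{infthm}[Corresponds to Theorems~\ref{thm:mean},~\ref{thm:tail} and~\ref{thm:lower}]
For every budget, selection can be solved with
\begin{enumerate}
\item[(i)] expected excess loss $O(\log N/\sqrt\rho)$, by a Gaussian protocol;
\item[(ii)] excess loss $O(\log N\sqrt{\log(1/\gamma)/\rho})$ with probability $1-\gamma$, by a Gaussian protocol;
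\item[(iii)] expected excess loss $O(\log N\log\log N/\epsilon)$, by a Laplace protocol.
\end{enumerate}
All three bounds are optimal when $N$ is large and $\sqrt\rho$ (respectively $\epsilon$) is at most $c/\log N$.
\end{infthm}

Since the exponential mechanism achieves $O(\log N/\epsilon)$, part (iii) shows that Laplace queries are not universal for pure DP.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
Excess loss & Earlier upper bound & This paper\\\hline
Gaussian, in expectation & $\log N(\log\log N)^{O(1)}/\sqrt\rho$~\cite{LM25} & $\log N/\sqrt\rho$\\\hline
Gaussian, probability $1-\gamma$ & -- & $\log N\sqrt{\log(1/\gamma)/\rho}$\\\hline
Laplace, in expectation & $\log^2N/\epsilon$ (binary tree) & $\log N\log\log N/\epsilon$\\\hline
\end{tabular}
\caption{Selection by noise addition, up to constant factors. The last column is tight in the ranges given in Theorem~\ref{thm:lower}.}\label{tb:results}
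\end{table}

\paragraph{Organization} Section~\ref{sec:sampling} gives the search procedure and the exact sampler. Section~\ref{sec:finite} reduces the number of queries to a finite one. Section~\ref{sec:selection} derives the selection bounds, and Section~\ref{sec:discussion} lists what remains open. Appendix~\ref{sec:prelim} collects notation and standard facts, Appendix~\ref{sec:deferred} contains two deferred proofs, and Appendix~\ref{sec:lb} proves the lower bounds.

\section{Sampling from Pure-DP Mechanisms}\label{sec:sampling}

All our protocols are built on Algorithm~\ref{alg:search}, with the parameters
\[
m_j=100\cdot2^j,\qquad \sigma_j=2^j/160\qquad(j\ge1).
\]
We write $d_H$ for Hamming distance. The noise variables $\xi_{j,k}$ are either all Gaussian or all Laplace. The protocol knows the sets $\calC_j$, since they are determined by its own strings and by the answers.

\begin{algorithm}[ht]
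\caption{Iterated Search}\label{alg:search}
\begin{algorithmic}[1]
\Require A countable set $I$; scores $s_i:\calX^n\to\R$ for $i\in I$, each of sensitivity at most $\epsilon$, with $\sup_is_i(D)<\infty$; a number of stages $J\le\infty$.
\State Draw independent uniform strings $h_j(i)\in\{0,1\}^{m_j}$ for all $i\in I$ and all stages $j$. Set $\calC_0\gets I$.
\For{$j=1$ to $J$}
\For{$k=1$ to $m_j$}
\State Split $\calC_{j-1}$ into $S_0$ and $S_1$ according to the $k$th bit of $h_j(i)$.
\State If $S_1$ is empty, set $b_{j,k}\gets0$. Otherwise, if $S_0$ is empty, set $b_{j,k}\gets1$.
\State If neither is empty, set $b_{j,k}\gets\mathbf 1\{\sup_{i\in S_1}s_i(D)-\sup_{i\in S_0}s_i(D)+\sigma_j\xi_{j,k}>0\}$.
\EndFor
\State $\calC_j\gets\{i\in\calC_{j-1}: d_H(h_j(i),b_j)\le m_j/8\}$.
\EndFor
\State \Return $\calC_J$, where $\calC_\infty=\bigcap_j\calC_j$.
\end{algorithmic}
\end{algorithm}

\subsection{Privacy Guarantees and Running Time}

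The budget of a protocol bounds the privacy loss of its entire path. The next lemma is the analogue of~\cite[Lemma 2.2]{GTU22} and is proved in Appendix~\ref{sec:deferred}. It applies to every Gaussian protocol we construct, so each can be stopped at any time and its transcript published.

\begin{lem}\label{lem:path}
Consider a Gaussian protocol whose scales are fixed in advance and satisfy $\sum_k1/(2\sigma_k^2)\le\rho$, and which may skip steps. Its randomness and all its answers are jointly $\rho$-zCDP.
\end{lem}

\begin{lem}\label{lem:cost}
With Gaussian noise, Algorithm~\ref{alg:search} has budget $C_0\epsilon^2$ for every $J\le\infty$, where $C_0=5.12\cdot10^6$. With Laplace noise it has budget $32000J\epsilon$.
\end{lem}

\begin{proof}
A supremum of functions of sensitivity $\epsilon$ has sensitivity at most $\epsilon$. After division by $2\epsilon$, each comparison in stage $j$ is a sensitivity-one query with scale $\sigma_j/(2\epsilon)$. So the stage costs at most $2\epsilon^2m_j/\sigma_j^2=C_0\epsilon^22^{-j}$ with Gaussian noise, and at most $2\epsilon m_j/\sigma_j=32000\epsilon$ with Laplace noise.
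\end{proof}

In terms of~\eqref{eq:sde}, all the stages are over by time $2C_0\epsilon^2$. We have not optimized the constants.

\subsection{Localization Guarantees}\label{sec:search}

Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a Poisson process of rate one.

\begin{lem}\label{lem:search}
Fix $D$. Suppose that the input of Algorithm~\ref{alg:search} is random, and that $I$ can be relabeled as a subset of $\{1,2,\dots\}$ containing $1$, so that $s_i(D)=z-\log\Gamma_i$ for a common $z$. Suppose that the strings and the noise are independent of the input, the relabeling and $(\Gamma_i)$. Call $i\ne1$ \emph{$j$-close} if $d_H(h_j(i),h_j(1))\le m_j/4$. With either type of noise, with probability at least $7/8$, the following holds at every stage $j$:
\begin{equation}\label{eq:invariant}
1\in\calC_j,\quad\text{and every other element of $\calC_j$ is $j$-close.}
\end{equation}
\end{lem}

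\begin{proof}
Give independent strings to the positive integers outside $I$ as well, and draw every $\xi_{j,k}$ in advance. Declare every $i\ne1$ to be $0$-close, so that~\eqref{eq:invariant} holds for $j=0$.

\smallskip\noindent\textbf{The lead grows.} Each $i\ge2$ is $j$-close independently, with a probability $a_j$. Here $a_0=1$, and $a_j\le e^{-m_j/8}$ for $j\ge1$ by Hoeffding's inequality. By thinning, the first $j$-close arrival occurs at time $\Gamma_1+E/a_j$, where $E$ is a standard exponential variable independent of $\Gamma_1$. Let $G_j$ be the minimum of $\log(\Gamma_i/\Gamma_1)$ over the $j$-close $i$. Since $\Pr[E<x]\le x$ and $\E\Gamma_1=1$,
\[
\Pr[G_j<g]=\Pr[E<a_j(e^g-1)\Gamma_1]\le a_j(e^g-1).
\]
Hence the event $A=\{G_{j-1}\ge4\sigma_j\text{ for all }j\ge1\}$ fails with probability at most
\[
e^{1/20}-1+\sum_{j\ge2}\exp\left(\frac{2^j}{40}-\frac{100\cdot2^j}{16}\right)<0.06 .
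\]

\noindent\textbf{Most answers are accurate.} For both types of noise, $\Pr[|\xi_{j,k}|\ge4]\le e^{-4}<1/40$. Let $A'$ be the event that, in every stage $j$, at most $m_j/8$ of the noise variables have $|\xi_{j,k}|\ge4$. By Hoeffding's inequality, $A'$ fails with probability at most $\sum_{j\ge1}e^{-m_j/50}<0.02$.

\smallskip\noindent\textbf{Induction.} Assume $A$, $A'$ and~\eqref{eq:invariant} for $j-1$. Every element of $\calC_{j-1}$ other than $1$ has score at most $s_1(D)-4\sigma_j$. So $b_{j,k}$ equals the $k$th bit of $h_j(1)$ whenever $|\xi_{j,k}|<4$, and also whenever one side of the split is empty. Thus $d_H(h_j(1),b_j)\le m_j/8$ and $1\in\calC_j$. Every other element of $\calC_j$ is $j$-close by the triangle inequality.
\end{proof}

\subsection{Exact Sampling Guarantees}

We first write the mechanism as an exponential mechanism. The proof is in Appendix~\ref{sec:deferred}.

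\begin{lem}\label{lem:density}
Let $\calM$ be $\epsilon$-DP, with a standard Borel output space. There are a probability measure $\nu$, a number $B\le e^{\epsilon n}$, and densities $p_D=d\calM(D)/d\nu$ with values in $(0,B]$, such that $D\mapsto\log p_D(y)$ has sensitivity at most $\epsilon$ for every $y$. If $\calM$ has $N$ possible outputs, one can instead take $B=N$.
\end{lem}

The sampler draws the arrival times $t_1<t_2<\cdots$ of a rate-one Poisson process, together with independent labels $y_1,y_2,\ldots\sim\nu$. This does not involve the data. It then uses the scores
\begin{equation}\label{eq:scores}
s_i(D)=\log p_D(y_i)-\log t_i .
\end{equation}
They have sensitivity at most $\epsilon$ and are bounded above by $\log(B/t_1)$.

\begin{thm}[Exact sampler]\label{thm:exact}
There is a universal constant $\kappa\ge7/8$ with the following property. Let $\calM$ be $\epsilon$-DP, with a standard Borel output space. Run Algorithm~\ref{alg:search} on the scores~\eqref{eq:scores}, with Gaussian noise and $J=\infty$. Output $y_i$ if $\calC_\infty$ consists of a single index $i$, and output $\bot$ otherwise. This protocol has budget $C_0\epsilon^2$. On every data set $D$ it outputs $\bot$ with probability $1-\kappa$, and otherwise its output has law $\calM(D)$.
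\end{thm}

\begin{proof}
The budget is given by Lemma~\ref{lem:cost}. Fix $D$ and put $\tau_i=t_i/p_D(y_i)$. The pairs $(y_i,\tau_i)$ form a Poisson process whose intensity gives a set $S\times(0,\tau]$ the mass
\[
\int_S\tau\,p_D(y)\,d\nu(y)=\tau\Pr[\calM(D)\in S].
\]
Relabel the points in increasing order of $\tau_i$, and call the new index of a point its \emph{rank}. By Fact~\ref{fact:poisson}, the sorted times $\Gamma_1<\Gamma_2<\cdots$ form a rate-one Poisson process, and the sorted labels $Y_1,Y_2,\dots$ are i.i.d.\ with law $\calM(D)$, independently of the times. The strings are i.i.d.\ and independent of the points, and they remain so after relabeling.

The point of rank $i$ has score $-\log\Gamma_i$. So the bits $b_{j,k}$, and the sets $\calC_j$ viewed as sets of ranks, are functions of $(\Gamma,h,\xi)$ alone. Neither these functions nor the law of $(\Gamma,h,\xi)$ depends on $D$ or $\calM$. Hence the probability $\kappa$ that $\calC_\infty$ is a singleton is a universal constant. This event and the surviving rank $i^*$ are independent of $(Y_i)_{i\ge1}$. Conditioned on the event, the output $Y_{i^*}$ therefore has law $\calM(D)$, whether or not $i^*=1$.

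A fixed rank $i\ne1$ is $j$-close with probability tending to zero as $j\to\infty$. So almost surely no rank is $j$-close for all $j$. Lemma~\ref{lem:search} now gives $\calC_\infty=\{1\}$ with probability at least $7/8$.
\end{proof}

Returning the first success among $\lceil\log_8(1/\delta)\rceil$ independent attempts proves Informal Theorem~\ref{inf:main}(i). Repeating until success gives an exact sample at expected cost at most $\frac87C_0\epsilon^2$.

\section{Finite Approximation of the Diffusion}\label{sec:finite}

The exact sampler recognizes success only after infinitely many stages. We now stop it early and use one more query to test the result.

\begin{thm}\label{thm:finite}
Let $\calM$ and $B$ be as in Lemma~\ref{lem:density}, and let $\delta\in(0,1/2)$. There is a Gaussian protocol with budget $O(\epsilon^2\log(1/\delta))$ and $O(\log(1/\delta)\log(B/\delta))$ queries whose output is within TVD $\delta$ of $\calM(D)$ for every $D$.
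\end{thm}

\begin{proof}
Put $r=\lceil\log_4(2/\delta)\rceil$, $\zeta=\delta/(4r)$ and $T=13B/\zeta$. Let $J\ge1$ be the least integer with $m_J\ge8\log(T^2/\zeta)$. An attempt runs Algorithm~\ref{alg:search} for $J$ stages on the scores~\eqref{eq:scores}. Almost surely every possible value of $(h_1,\dots,h_J)$ occurs at some point, so $\calC_J$ is nonempty. The attempt then obtains
\[
v=\sup_is_i(D)-\sup_{i\in\calC_J}s_i(D)+\xi,
\]
where $\xi$ is standard normal. This costs $2\epsilon^2$. If $v\le2$, the attempt accepts and outputs the label of the point of $\calC_J$ with the smallest $t_i$. The protocol returns the first accepted output among $r$ attempts, or an arbitrary output if there is none. Its budget and number of queries are as claimed.

Compare this with an ideal attempt, which on acceptance outputs the label of the point $i^*$ of smallest rank in $\calC_J$. We have $v=\log(\Gamma_{i^*}/\Gamma_1)+\xi$, so acceptance and the rank of $i^*$ are independent of the sorted labels. As in Theorem~\ref{thm:exact}, an accepted ideal output has law $\calM(D)$. By Lemma~\ref{lem:search}, acceptance has probability at least $7/8-\Pr[\xi>2]\ge3/4$.

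Acceptance implies $\Gamma_{i^*}\le\Gamma_1e^{2-\xi}$, and the right side has mean $e^{5/2}<13$. By Markov's inequality and $p_D\le B$, outside an event of probability $\zeta$, an accepted point $i^*$ has original arrival time at most $T$. If the real and ideal outputs then differ, $\calC_J$ contains two points with original arrival times at most $T$. Their stage-$J$ strings are within distance $m_J/4$. The expected number of pairs of points that arrive by time $T$ and have such strings is at most $\frac12T^2e^{-m_J/8}\le\zeta$. So each attempt differs from its ideal version with probability at most $2\zeta$, and the total error is at most $4^{-r}+2r\zeta\le\delta$.
\end{proof}

\section{Optimal Selection Bounds from the Sampler}\label{sec:selection}

Let $N\ge3$ and $K=\lceil\log_2N\rceil$. To treat both types of noise together, say that a protocol has \emph{level} $w$ if it is Gaussian with budget $1/w^2$, or Laplace with budget $1/w$. A single query of scale $w$ has level $w$. Protocols of the same type with levels $w_j$ compose to one of level $w$ whenever $\sum_j1/w_j\le1/w$. Define
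\[
\Lambda=\log N\quad\text{for Gaussian noise},\qquad \Lambda=\log N\log\log N\quad\text{for Laplace noise}.
\]

\subsection{Constant Success Probability}

For selection it is enough to keep the first arrival of each candidate.

\begin{lem}\label{lem:base}
For every $w>0$, a protocol of level $w$ has excess loss at most $Cw\Lambda$ with probability at least $1/2$. It makes $O(\log N)$ queries.
\end{lem}

\begin{proof}
Let $J\ge1$ be the least integer with $m_J\ge8\log(8N)$, so that $J=O(\log\log N)$ and $\sum_{j\le J}m_j=O(\log N)$. Take the inverse temperature $\beta=1/(\sqrt{C_0}\,w)$ for Gaussian noise and $\beta=1/(32000Jw)$ for Laplace noise. Draw independent standard exponentials $t_1,\dots,t_N$. Run Algorithm~\ref{alg:search} for $J$ stages on the scores
\[
s_i(D)=-\beta\ell(i;D)-\log t_i,
\]
and return any element of $\calC_J$, or any candidate if $\calC_J$ is empty. The scores have sensitivity at most $\beta$, so the level is $w$ by Lemma~\ref{lem:cost}.

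Let $\pi_i=e^{-\beta\ell(i;D)}/Z$ be the Gibbs distribution, so that $s_i(D)=\log Z-\log(t_i/\pi_i)$. For the analysis, extend the variables $t_i/\pi_i$ to independent Poisson processes of rates $\pi_i$, of which they are the first arrivals. The union of these processes has rate one. Its first arrival is $t_{i^*}/\pi_{i^*}$ for a candidate $i^*$ with law $\pi$. Thus Lemma~\ref{lem:search} applies, and its conclusion fails with probability at most $1/8$. Some other candidate is $J$-close with probability at most $Ne^{-m_J/8}\le1/8$. Outside these two events, $\calC_J=\{i^*\}$. Finally $\pi_i\le e^{-\beta\risk(i)}$, so $\risk(i^*)>\log(4N)/\beta$ with probability at most $1/4$.
\end{proof}

We also need Steinke's tree algorithm as a fallback.

\begin{lem}[Binary tree, after~\cite{Ste25}]\label{lem:tree}
For every $w>0$, a protocol of level $w$ with at most $K$ queries has expected excess loss at most $2wK^2$. In the Gaussian case, its excess loss is at most $2wK(\sqrt K+\sqrt{2\log(1/\gamma)})$ with probability $1-\gamma$.
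\end{lem}

\begin{proof}
Split the remaining candidates into two halves, query half the difference of their minimum losses, and keep the half that appears better. Use scale $\sigma=w\sqrt K$ for Gaussian noise and $\sigma=wK$ for Laplace noise. Step $k$ raises the minimum remaining loss by at most $2\sigma|\xi_k|$. The first claim follows from $\E|\xi_k|\le1$. The second follows from $\sum_k|\xi_k|\le\sqrt K\|\xi\|_2$ and Gaussian concentration of $\|\xi\|_2$.
\end{proof}

\subsection{Expected Excess Loss}

The losses may be unbounded, so a constant success probability does not yet bound the expectation. We repeat Lemma~\ref{lem:base} with increasing noise and penalize the later runs.

\begin{thm}\label{thm:mean}
For every $\rho>0$, a Gaussian protocol with budget $\rho$ has expected excess loss $O(\log N/\sqrt\rho)$ on every data set. For every $\epsilon>0$, a Laplace protocol with budget $\epsilon$ has expected excess loss $O(\log N\log\log N/\epsilon)$ on every data set. Both make $O(\log N\log\log N)$ queries, each computable from the $N$ losses with $O(N)$ arithmetic operations.
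\end{thm}

\begin{proof}
Let $w$ be $1/\sqrt\rho$ or $1/\epsilon$, and let $r=\lceil2\log_2K\rceil$. Put $w_0=8w$ and $w_j=8j^2w$ for $1\le j\le r$. Obtain a candidate $i_0$ from Lemma~\ref{lem:tree} at level $w_0$. Independently, obtain $i_j$ from Lemma~\ref{lem:base} at level $w_j$ for each $1\le j\le r$. Query the loss of each $i_j$ at scale $w_j$, and return the candidate $\hat\imath$ with the smallest value of
\[
v_j=\ell(i_j;D)+w_j\xi_j+jw_j,\qquad0\le j\le r .
\]
Since $2\sum_j1/w_j\le(1+\pi^2/6)/(4w)\le1/w$, the protocol has level $w$.

Let $R=\sum_jw_j(|\xi_j|-j)_+$. For both types of noise $\E(|\xi_j|-j)_+=O(e^{-j})$, so $\E R=O(w)$. For every $j$ we have $\ell(i_j;D)-R\le v_j\le\ell(i_j;D)+2jw_j+R$. It follows that
\[
\risk(\hat\imath)\le\risk(i_j)+2jw_j+2R\qquad\text{for every }j .
\]
Apply this to the first $j\ge1$ with $\risk(i_j)\le Cw_j\Lambda$, or to $j=0$ if there is none. By independence of the runs,
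\[
\E\,\risk(\hat\imath)\le\sum_{j=1}^r2^{-(j-1)}(Cw_j\Lambda+2jw_j)+2^{-r}\cdot2w_0K^2+2\E R=O(w\Lambda).\qedhere
\]
\end{proof}

\paragraph{Equal variances} Steinke's problem can also be stated with $k$ queries, each answered with variance $k$, where the algorithm chooses $k$. To meet this form, take the protocol above with $\rho=1/4$, let $k_0$ bound its number of queries, and set $k=2k_0$. Replace a query of scale $\sigma$ by the average of $\lceil k/\sigma^2\rceil$ repetitions, and add independent Gaussian noise to bring the variance up to $\sigma^2$. This uses at most $k/2+k_0=k$ queries and has expected excess loss $O(\log N)$.

\subsection{High-Probability Excess Loss}

\begin{thm}\label{thm:tail}
For every $\rho>0$ and $\gamma\in(0,1/2)$, a Gaussian protocol with budget $\rho$ has excess loss $O(\log N\sqrt{\log(1/\gamma)/\rho})$ with probability at least $1-\gamma$ on every data set.
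\end{thm}

\begin{proof}
Let $r=\lceil\log_2(2/\gamma)\rceil$. If $r\ge K$, use Lemma~\ref{lem:tree}. Otherwise run Lemma~\ref{lem:base} independently $r$ times, each with budget $\rho/(2r)$. Query the $r$ resulting losses at scale $\sqrt{r/\rho}$, and return the candidate with the smallest answer. The total budget is $\rho$. With probability $1-\gamma/2$, some run has excess loss $O(\sqrt{r/\rho}\log N)$. With probability $1-\gamma/2$, every answer is accurate to within $\sqrt{2(r/\rho)\log(4r/\gamma)}=O(r/\sqrt\rho)$. As $r<K$, this is also $O(\sqrt{r/\rho}\log N)$.
\end{proof}

\section{Discussion and Future Directions}\label{sec:discussion}

Adaptive Gaussian noise addition captures all of pure DP at a constant-factor cost in budget, provided that a constant probability of detectable failure is allowed. Three questions remain. First, our queries are suprema of scores. They are cheap for an explicit list of candidates, but we make no claim of computational efficiency for a general mechanism, and our constants are far from practical. Second, the lower bounds require small budgets. We do not determine the optimal tail at constant $\rho$ and moderate $\gamma$, or the optimal Laplace loss at constant $\epsilon$. Third, pure DP enters through the pointwise sensitivity of $\log p_D$. We do not know whether every $\rho$-zCDP mechanism can be simulated to constant TVD by vector-valued Gaussian queries with budget $O(\rho)$.

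\appendix

\section{Notation and Preliminaries}\label{sec:prelim}

Logarithms are natural unless a base is shown, and $c,C,C_1$ are positive universal constants.

\paragraph{Differential privacy} Data sets $D,D'\in\calX^n$ are \emph{neighbors} if they differ in one record. The \emph{sensitivity} of $q$ is the supremum of $|q(D)-q(D')|$ over neighbors. For vector-valued $q$ we use the $\ell_2$-norm. A mechanism $\calM$ is \emph{$\epsilon$-DP} if $\Pr[\calM(D)\in S]\le e^\epsilon\Pr[\calM(D')\in S]$ for all neighbors and all measurable $S$. It is \emph{$\rho$-zCDP} (zero-concentrated DP)~\cite{BS16} if the R\'enyi divergence of every order $\alpha>1$ between $\calM(D)$ and $\calM(D')$ is at most $\alpha\rho$.

\paragraph{Results from probability and information theory}

\begin{fact}[\cite{Kin93}]\label{fact:poisson}
Let $\mu$ be a probability measure. A Poisson process with intensity $\mu\otimes dt$, where $t\in(0,\infty)$, consists of rate-one arrival times carrying i.i.d.\ labels of law $\mu$, independent of the times. The image of a Poisson process under a measurable bijection is Poisson with the image intensity. Keeping each point independently with probability $a$ multiplies the intensity by $a$.
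\end{fact}

\begin{fact}[\cite{BLM13}]\label{fact:product}
Let $D$ have $n$ independent records, and let $D^{(r)}$ be $D$ with record $r$ resampled. Then $\Var g\le\frac12\sum_r\E(g(D)-g(D^{(r)}))^2$ (Efron--Stein). If $g$ has sensitivity at most one, then $\Pr[g-\E g\ge t]\le e^{-2t^2/n}$ (McDiarmid; for sums, Hoeffding).
\end{fact}

\begin{fact}[\cite{BL97}]\label{fact:exp}
Let $G$ be a Lipschitz function of finitely many independent standard exponentials. Then $\Var G\le4\E\|\nabla G\|_2^2$. If $G$ is $1$-Lipschitz for the $\ell_2$-norm, then $\Pr[|G-\E G|\ge t]\le Ce^{-ct}$.
\end{fact}

\begin{fact}[\cite{BLM13,vEH14}]\label{fact:kl}
For probability measures $P,Q$, a bounded function $f$ and an event $A$,
\[
\E_Qf\le\KL(Q\|P)+\log\E_Pe^f,\qquad Q(A)\log\frac1{P(A)}\le\KL(Q\|P)+\log2 .
\]
The KL or R\'enyi divergence between the laws of two infinite sequences is the limit of the divergences between their finite prefixes.
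\end{fact}

\section{Proofs from Section~\ref{sec:sampling}}\label{sec:deferred}

\subsection{Proof of Lemma~\ref{lem:path}}

The internal randomness has the same law under $D$ and $D'$. Given this randomness and the earlier answers, the two laws of answer $k$ are normal with variance $\sigma_k^2$ and means at most one apart. Their R\'enyi divergence of order $\alpha$ is at most $\alpha/(2\sigma_k^2)$, and a skipped step contributes zero. Adaptive composition~\cite{BS16} bounds the divergence of every finite prefix by $\alpha\rho$. Fact~\ref{fact:kl} extends the bound to the whole transcript.\qed

\subsection{Proof of Lemma~\ref{lem:density}}

Fix a data set $D_0$ and let $\nu$ be the law of $\calM(D_0)$. Choose a refining sequence of finite partitions that generates the $\sigma$-algebra, and let $P_k(y)$ be the cell of $y$ in the $k$th partition. If some $P_k(y)$ is $\nu$-null, set $p_D(y)=1$ for all $D$. Such $y$ form a null set. Otherwise set
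\[
p_D(y)=\limsup_{k\to\infty}\frac{\Pr[\calM(D)\in P_k(y)]}{\nu(P_k(y))}.
\]
Each ratio lies in $[e^{-\epsilon n},e^{\epsilon n}]$ and changes by a factor of at most $e^\epsilon$ between neighbors. Both properties pass to the limit superior. By martingale convergence, $p_D$ is a density of $\calM(D)$.

If there are $N$ outputs, discard those of probability zero, which are the same for all $D$. Taking $\nu$ uniform on the rest gives $p_D\le N$.\qed

\section{Lower Bounds for Noise-Addition Protocols}\label{sec:lb}

In this section a Gaussian protocol may ask vector-valued queries of $\ell_2$-sensitivity at most one. Such a query receives $N(0,\sigma^2I)$ noise and costs $1/(2\sigma^2)$. Laplace queries remain scalar. Both kinds of protocol may ask infinitely many queries.

\begin{thm}\label{thm:lower}
There are universal constants $c>0$ and $N_0$ such that the following hold.
\begin{enumerate}
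\item[(i)] Let $N\ge N_0$, $\gamma\le1/8$ and $\rho\le c\log(1/\gamma)/\log^2N$. There is a selection problem with $N$ candidates for which every Gaussian protocol with budget $\rho$ has, on some data set, excess loss at least $c\log N\sqrt{\log(1/\gamma)/\rho}$ with probability greater than $\gamma$.
\item[(ii)] Let $\delta\le1/16$ and $\epsilon\le c/\log(1/\delta)$. There is an $\epsilon$-DP mechanism such that every Gaussian protocol within TVD $\delta$ of it on all data sets has budget at least $c\,\epsilon^2\log(1/\delta)$.
\item[(iii)] Let $N\ge N_0$ and $\epsilon\le c/\log N$. There is a selection problem with $N$ candidates for which every Laplace protocol with budget $\epsilon$ has, on some data set, excess loss at least $c\log N\log\log N/\epsilon$ with probability at least $1/2$.
\end{enumerate}
\end{thm}

\subsection{The Hard Distribution}

As in Steinke and Ullman~\cite{SU17}, the task is to find the largest column sum in a sample from a random product distribution. We choose the biases to have exponential tails.

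Put $L=\log N$ and let $n\ge4L^2$. Draw independent standard exponentials $E_1,\dots,E_N$ and set
\[
p_i=\frac14+\frac{\min\{E_i,L\}}{\sqrt n}\in\left[\frac14,\frac34\right].
\]
Given $p$, the data set $D$ consists of records $x_1,\dots,x_n\in\{0,1\}^N$ with independent entries $x_{ri}\sim\mathrm{Bernoulli}(p_i)$. The loss is $\ell(i;D)=-\sum_rx_{ri}$, which has sensitivity one. We call this law of $D$ the \emph{prior}, and write $\bar q$ for the prior mean of a query $q$.

\begin{lem}\label{lem:concentrate}
Let $q$ have sensitivity at most one. If $q$ is vector-valued, then $\E\|q(D)-\bar q\|_2^2\le12n$. If $q$ is scalar, then also $\E\exp\big(|q(D)-\bar q|/(C_1\sqrt n)\big)\le e$.
\end{lem}

\begin{proof}
For a scalar function $g$ of $D$, let $G=\E[g\mid p]$. Differentiating the likelihood gives
\[
\frac{\partial G}{\partial p_i}=\operatorname{Cov}(g,S_i\mid p),\qquad S_i=\sum_{r=1}^n\frac{x_{ri}-p_i}{p_i(1-p_i)} .
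\]
Given $p$, the $S_i$ are independent and centered, with variances $n/(p_i(1-p_i))\le16n/3$. Bessel's inequality gives $\|\nabla_pG\|_2^2\le\frac{16n}3\Var(g\mid p)$. Each $p_i$ is a $(1/\sqrt n)$-Lipschitz function of $E_i$, so almost everywhere
\begin{equation}\label{eq:grad}
\|\nabla_EG\|_2^2\le\tfrac{16}3\Var(g\mid p).
\end{equation}
By Fact~\ref{fact:exp}, $\Var g=\E\Var(g\mid p)+\Var G\le\frac{67}3\E\Var(g\mid p)$. Apply this to each coordinate of $q$. By Efron--Stein, the conditional variances of the coordinates sum to at most $n/2$. This proves the first claim.

For scalar $g=q$, inequality~\eqref{eq:grad} shows that $G$ is $\sqrt{8n/3}$-Lipschitz in $(E_i)$. Applying Fact~\ref{fact:exp} to $G-\bar q$, and McDiarmid's inequality to $q-G$ given $p$, we get $\Pr[|q-\bar q|\ge t\sqrt n]\le Ce^{-ct}$. The second claim follows by taking $C_1$ large.
\end{proof}

\begin{lem}\label{lem:good}
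Let $L\ge64$. Except with probability $e^{-N^{1/4}}+2/N$, every candidate $i$ with $E_i<L/4$ has $\risk(i)\ge\sqrt nL/4$.
\end{lem}

\begin{proof}
The probability that no $E_i$ reaches $3L/4$ is $(1-N^{-3/4})^N\le e^{-N^{1/4}}$. By Hoeffding's inequality, all column sums are within $\sqrt{nL}$ of their means $np_i$, except with probability $2Ne^{-2L}=2/N$. Outside these two events, a candidate with $E_i<L/4$ has excess loss at least $\sqrt nL/2-2\sqrt{nL}\ge\sqrt nL/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\hat\imath$ be the output of the protocol, and let $A=\{\risk(\hat\imath)\ge\sqrt nL/4\}$. Let $P$ be the joint law of $D$, the internal randomness and the answers, when $D$ is drawn from the prior. Any lower bound on $P(A)$ also holds for the probability of $A$ on some fixed data set.

\paragraph{Gaussian protocols} Let $Q$ be the joint law obtained by answering each query with $\bar q_k+\sigma_k\xi_k$ in place of $q_k(D)+\sigma_k\xi_k$. Under $Q$ the transcript is independent of the instance. So $E_{\hat\imath}\ge L/4$ has probability $N^{-1/4}$, and Lemma~\ref{lem:good} gives $Q(A)\ge1/2$ for $N\ge N_0$. By the chain rule, the same independence, and Lemma~\ref{lem:concentrate},
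\[
\KL(Q\|P)=\E_Q\sum_k\frac{\|q_k(D)-\bar q_k\|_2^2}{2\sigma_k^2}\le12n\,\E_Q\sum_k\frac1{2\sigma_k^2}\le12n\rho .
\]
Fact~\ref{fact:kl} then yields
\begin{equation}\label{eq:fail}
P(A)\ge\tfrac14e^{-24n\rho}.
\end{equation}

For part (i), take $n=\lfloor\log(1/(4\gamma))/(25\rho)\rfloor$. Since $\log(1/(4\gamma))\ge\frac13\log(1/\gamma)$, we have $n\ge4L^2$ when $c$ is small. By~\eqref{eq:fail}, $P(A)>\gamma$, and $\sqrt nL/4$ has the claimed order.

For part (ii), take $N=\max\{N_0,\lceil1/\delta\rceil\}$ and $n=\lceil256/\epsilon^2\rceil$. Again $n\ge4L^2$ when $c$ is small. Consider the $\epsilon$-DP exponential mechanism, with probabilities proportional to $e^{-\epsilon\ell(i;D)/2}$. Since $\sqrt nL/4\ge4L/\epsilon$, it gives $A$ probability at most $Ne^{-2L}\le\delta$ on every data set. A protocol within TVD $\delta$ of it has $P(A)\le2\delta$, after any output $\bot$ is replaced by a fixed candidate. By~\eqref{eq:fail},
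\[
\rho\ge\frac{\log(1/(8\delta))}{24n}=\Omega\big(\epsilon^2\log(1/\delta)\big).
\]

\paragraph{Laplace protocols} We show that information grows at most exponentially in the budget. Let $\mathcal F_k$ be generated by the internal randomness and the first $k$ answers. Let $H_k$ be the KL divergence of the posterior law of $D$ given $\mathcal F_k$ from the prior, so that $H_0=0$. The difference $\E[H_k\mid\mathcal F_{k-1}]-H_{k-1}$ is the mutual information between $D$ and answer $k$ under the current posterior.

Mutual information is at most the average divergence from any fixed reference law. We take the Laplace law of scale $\sigma_k$ centered at $\bar q_k$. Two Laplace laws of scale $\sigma$ with centers $a$ and $b$ have divergence at most $|a-b|/\sigma$. Hence
\[
\E[H_k\mid\mathcal F_{k-1}]-H_{k-1}\le\frac{\E\big[|q_k(D)-\bar q_k|\,\big|\,\mathcal F_{k-1}\big]}{\sigma_k}\le\frac{C_1\sqrt n}{\sigma_k}(1+H_{k-1}),
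\]
where the last step applies Fact~\ref{fact:kl} to the posterior and the prior, and uses Lemma~\ref{lem:concentrate}. Since $\sigma_k$ is $\mathcal F_{k-1}$-measurable, the process
\[
(1+H_k)\exp\Big(-C_1\sqrt n\sum_{k'\le k}1/\sigma_{k'}\Big)
\]
is a supermartingale. It starts at one, so $\E H_k\le e^{C_1\sqrt n\epsilon}$ for all $k$. By Fact~\ref{fact:kl}, the same bound holds for the mutual information between $D$ and the whole transcript. By data processing, it holds for the mutual information between $(E_i)_{i\le N}$ and $\hat\imath$.

For part (iii), take $n=\lfloor(\log L/(2C_1\epsilon))^2\rfloor$, which is at least $4L^2$ when $c$ is small. The mutual information is then at most $\sqrt L$. If $\hat\imath$ were independent of $(E_i)$, the event $E_{\hat\imath}\ge L/4$ would have probability $e^{-L/4}$. So Fact~\ref{fact:kl} gives
\[
\Pr[E_{\hat\imath}\ge L/4]\le\frac{4(\sqrt L+\log2)}{L}.
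\]
Together with Lemma~\ref{lem:good}, this shows that $P(A)\ge1/2$ for $N\ge N_0$. On $A$, the excess loss is at least $\sqrt nL/4=\Omega(\log N\log\log N/\epsilon)$.\qed

\end{document}
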